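# VARIATIONAL INTEGRALS WITH A LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^n$ be a bounded domain, and consider the minimisation of

$$f(x)=\int_\Omega F(t,x,\nabla x)\,dt \tag{1}$$

over functions $x:\Omega\to\mathbb R^d$ with given boundary values. Throughout, $F(t,x,p)$ and its first and second derivatives in $(x,p)$ are continuous on $\bar\Omega\times\mathbb R^d\times\mathbb R^{d\times n}$. No growth or convexity is assumed. Let $\mathcal D$ be the space of Lipschitz functions with compact support in $\Omega$, and $H$ its completion in the norm $\|y\|^2=\int|\nabla y|^2dt$. We define $f$ on $\bar x+\mathcal D$, where $\bar x$ is Lipschitz.

Polyak [1] analyses the iteration

$$x^{j+1}=x^j-\alpha h(x^j), \tag{2}$$

where $h$ is the gradient in $H$. Two of his conditions concern us, and we keep his letters for them. Write $F''$ for the Hessian in $(x,p)$, and $F''[Y]=F''[Y,Y]$. The second variation is

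$$B_x(y,z)=\int_\Omega F''(t,x,\nabla x)[(y,\nabla y),(z,\nabla z)]\,dt,\qquad y,z\in\mathcal D .$$

The conditions are that, for all $x$ and $y$,

$$|B_x(y,y)|\le R\|y\|^2, \tag{A}$$

$$B_x(y,y)\ge m\|y\|^2,\qquad m>0. \tag{D}$$

By polarisation, (A) gives $|B_x(y,z)|\le R\|y\|\|z\|$. It holds exactly when $f$ extends to $\bar x+H$ with an $R$-Lipschitz gradient. Since $B_x(y,y)$ involves $x$ only on the support of $y$, the boundary values are immaterial and $x$ may be any Lipschitz function.

For $n=d=1$, sufficient tests for (A) and (D) are given in [1]. They require $F_{xx}-\frac d{dt}F_{xp}$ to be bounded along all curves, which forces the coefficient $F_{xpp}$ of $x''$ to vanish. We ask which integrands actually satisfy these conditions, and with which constants.

For integrals without derivatives in $L^2$, the question belongs to the theory of superposition operators [2]. For (1) there is cancellation. In particular, $F$ can be changed by a *null Lagrangian*, an integrand whose integral is unaffected by variations from $\mathcal D$. (By locality, it suffices that the integral be constant on $\mathcal D$.) The quadratic case was studied by Maz'ya and Verbitsky [3], [4]. On $\mathbb R^n$, $n\ge3$, for example, the form $\int vy^2$ is bounded if and only if $v=\operatorname{div}w$ with $\int|w|^2y^2$ bounded. General domains and one-sided bounds are treated in [5]. For non-quadratic integrands the work known to us concerns convexity. Dacorogna [6] gives criteria for special one-dimensional classes, and [7], [8] study convex integrals with non-convex integrands.

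We show that null Lagrangians and quadratic terms account for all the cancellation in (A), for every $n$ and $d$. If $F$ does not depend on $t$, then *$f$ has a Lipschitz gradient if and only if $F$ is a null Lagrangian plus a function with a Lipschitz gradient* (Theorem 2). For general $F$, condition (A) reduces to the boundedness of the single form $B_0$ together with weighted pointwise bounds, and one of the weights may be a singular measure (Theorem 1). These results determine $R$ up to a factor. For $d=1$ and every $n$, we also characterise two-sided bounds on $B_x$ by inequalities on the integrand, in general distributional, with no loss in the constants (Theorem 4).

We begin with a lemma on functions of finitely many variables. Its first step is Hyers' doubling argument [9]. Unless stated otherwise, $C$ denotes constants depending only on $n$ and $d$. "Taylor polynomial" means that of second order at $x=0$, $p=0$.

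**Lemma 1.** Let $\Phi\in C^2(\mathbb R^d\times\mathbb R^k)$. Suppose that the differences

$$\psi(x,p+e)-2\psi(x,p)+\psi(x,p-e), \tag{3}$$

where $e$ is any vector parallel to a coordinate axis, are bounded in modulus by $a_0,a_1,a_2$ when $\psi$ is an entry of $\Phi_{pp},\Phi_{xp},\Phi_{xx}$ respectively. Then $\Phi=\Phi_0+N$, where $N$ is a polynomial in $p$ of degree at most $k+2$. The function $\Phi_0$ is $C^2$, vanishes for $p=0$, and has zero Taylor polynomial. The entries of the three blocks of $\Phi_0''$ are bounded by $4ka_0,4ka_1,4ka_2$.

*Proof.* Let $\psi$ be an entry of $\Phi''$ and $a$ the corresponding bound. Regard $\psi$ as a function of one coordinate $s$ of $p$. Since $|\psi(2s)-2\psi(s)+\psi(0)|\le a$, the functions

$$\psi(0)+2^{-j}\big(\psi(2^js)-\psi(0)\big)$$

converge, uniformly in all the variables, to a limit within $a$ of $\psi$. The limit is continuous and has zero second differences in $s$, so it is affine in $s$. Its second differences in the other coordinates of $p$ are those of $\psi|_{s=0}$. Treating the $k$ coordinates in turn, we obtain a continuous $\bar\psi(x,p)$, affine in each coordinate of $p$, with $|\psi-\bar\psi|\le ka$.

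Let $\kappa$ be a smooth compactly supported probability density, even in each coordinate. A superscript $\lambda$ will denote convolution in $p$ with $\lambda^{-k}\kappa(p/\lambda)$. This leaves $\bar\psi$ unchanged, and hence

$$|\psi-\psi^\lambda|\le2ka,\qquad \partial_p\psi^\lambda=\partial_p\bar\psi+O(1/\lambda) \tag{4}$$

uniformly. Put $G=\Phi-\Phi^\lambda$, and let $\Phi_{0,\lambda}$ be $G(x,p)-G(x,0)$ less its Taylor polynomial. By the first part of (4), it has all the properties required of $\Phi_0$.

The function $N_\lambda=\Phi-\Phi_{0,\lambda}$ equals $\Phi(x,0)$ for $p=0$. The value and gradient of $\partial_pN_\lambda$ at the origin do not depend on $\lambda$. Its second derivatives are the functions $\partial_p\psi^\lambda$, which converge uniformly as $\lambda\to\infty$. Thus $\partial_pN_\lambda$, and then $N_\lambda$, converge in $C^2$ on bounded sets. The third $p$-derivatives of $N=\lim N_\lambda$ are among the $\partial_p\bar\psi$, which have degree at most $k-1$ in $p$. ∎

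Let $a_0(t),a_1(t),a_2(t)\in[0,\infty]$ be the least bounds in Lemma 1 for $\Phi=F(t,\cdot,\cdot)$. Condition (A) controls them, because oscillations can be inserted into $x$ independently in different parts of $\Omega$.

**Lemma 2.** Under (A), $a_0\le CR$ almost everywhere, and for scalar $\varphi\in\mathcal D$

$$\int a_1^2\varphi^2dt\le CR^2\|\varphi\|^2,\qquad\int a_2\varphi^2dt\le CR\|\varphi\|^2 .$$

*Proof.* We use the standard lamination construction [10, Ch. 4]. Suppose that a measure $\nu$ on $\mathbb R^{d\times n}$ is obtained from $\delta_0$ by finitely many splittings, each replacing a mass $\beta\delta_p$ by $\frac\beta2(\delta_{p+e}+\delta_{p-e})$ with $\operatorname{rank}e\le1$. Then on any cube there are uniformly Lipschitz functions $u_j$, zero on the boundary and tending uniformly to zero, such that $\psi(\nabla u_j)\to\int\psi\,d\nu$ weak* in $L^\infty$ for every continuous $\psi$.

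For $\theta=(c,p,e)$, let $\Delta_\theta(t)$ be the difference (3) of $F''(t,\cdot,\cdot)$ at $(c,p)$. Giving independent random signs to the $n$ columns of $p$ defines a measure $\nu$ of the above kind with mass at least $2^{-n}$ at $p$. One more splitting gives

$$\nu'=\nu+2^{-n-1}(\delta_{p+e}-2\delta_p+\delta_{p-e}).$$

Take finitely many disjoint closed cubes $S_i\subset\Omega$, parameters $\theta_i$, and a Lipschitz function $x$ equal to $c_i$ on $S_i$. Perturb $x$ in two ways. On each cube, one perturbation realises $\nu_i$ and the other $\nu_i'$, in whichever order we choose. Apply (A) to both, subtract and pass to the limit. The integrals outside the cubes cancel, so for arbitrary signs

$$\sum_i\pm\int_{S_i}\Delta_{\theta_i}[(y,\nabla y),(z,\nabla z)]\,dt\le2^{n+2}R\|y\|\|z\|.$$

Approximating measurable sets by unions of cubes, we obtain, for any finite set of parameters,

$$\int\max_\theta\big|\Delta_\theta[(y,\nabla y),(z,\nabla z)]\big|\,dt\le CR\|y\|\|z\|. \tag{5}$$

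Let $s$ be a periodic function with slopes $\pm1$, and let $\chi\in C_c^\infty(\Omega)$. Substitute $z=\lambda^{-1}\chi(t)s(\lambda t_l)e_i$ in (5), where the $e_i$ are basis vectors, and let $\lambda\to\infty$. Then $\|z\|\to\|\chi\|_{L^2}$. Since $\chi$ is arbitrary,

$$\Big\|\max_\theta\big|\Delta_\theta[(y,\nabla y),(0,e_i\otimes e_l)]\big|\Big\|_{L^2}\le CR\|y\|. \tag{6}$$

The same substitution for $y$ in (6) bounds the $pp$ blocks by $CR$ almost everywhere. Next, $y=\varphi e_j$ in (6) bounds the $L^2$ norm of $\varphi\max_\theta|(\Delta_\theta)_{xp}|$ by $CR\|\varphi\|$. Finally, put $y=\varphi e_i$, $z=\varphi e_j$ in (5). The two preceding bounds give $\int\varphi^2\max_\theta|(\Delta_\theta)_{xx}|\le CR\|\varphi\|^2$. Now let the finite set increase to a countable dense set of parameters. ∎

These lemmas reduce the problem to integrands polynomial in $p$. For those, (A) forces the Euler equation to be semilinear.

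**Lemma 3.** Let $\omega\subset\mathbb R^n$ be open. Let $N(t,x,p)$ be a polynomial in $p$ with coefficients in $C^\infty(\omega\times\mathbb R^d)$, satisfying (A) on $\omega$. Then there is a smooth $g(t,x)$ with zero Taylor polynomial such that the second variation of $\int N$ satisfies

$$B_x(y,z)=B_0(y,z)+\int g_{xx}(t,x)y\cdot z\,dt. \tag{7}$$

Moreover, $W(t)=\sup_x|g_{xx}(t,x)|$ satisfies $\int W\varphi^2\le CR\|\varphi\|^2$ for $\varphi\in\mathcal D(\omega)$.

*Proof.* By approximation it suffices to consider smooth functions. Write $Jx=(x,\nabla x,\nabla^2x)$, and denote the corresponding variables by $(x,\xi)$, $\xi=(p,r)$. The Euler expression $E(t,Jx)=N_x-\operatorname{div}N_p$ is polynomial in $\xi$. Let $E''$ be its Hessian in $(x,\xi)$.

We first show that $E''$ does not depend on $\xi$. Fix $y\in C_c^\infty(\omega)$. The functional $I(u)=B_u(y,y)$ is bounded, and

$$I'(u)z=\int\Psi(t,Ju)\cdot z\,dt,\qquad\Psi(t,x,\xi)=E''(t,x,\xi)[Jy(t),Jy(t)].$$

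Expand $\Psi(t,x,\lambda p,\lambda^2r)=\sum_{i\le l}\lambda^i\Psi_i(t,x,p,r)$, and suppose that $l\ge1$. Take smooth $U,Z$ with compact support in $(0,1)^n$, extended periodically, and a closed dyadic cube $S\subset\omega$. For $\lambda$ a large power of two, put $u=U(\lambda t)$, $z=Z(\lambda t)$ on $S$, and $u=z=0$ elsewhere. As $\lambda\to\infty$,

$$\frac{I(u+\varepsilon z)-I(u)}{\lambda^{l}}\to\int_S\int_0^\varepsilon\int_{(0,1)^n}\Psi_l\big(t,J(U+sZ)(\tau)\big)\cdot Z(\tau)\,d\tau\,ds\,dt .$$

The limit is zero because $I$ is bounded. As $S,\varepsilon,Z,U$ are arbitrary, $\Psi_l=0$. By descending induction $\Psi$ does not depend on $\xi$. The same holds for $E''$, since $Jy(t)$ can be prescribed at any point.

It follows that $\partial_\xi E$ is affine in $(x,\xi)$. Hence

$$E(t,Jx)=E(t,x,0)+P_1(t)\xi+P_2(t)[Jx,Jx],$$

where $P_2$ is symmetric, bilinear, and zero when both arguments have $\xi=0$. With $\Gamma(t,x)=E_x(t,x,0)-E_x(t,0,0)$ this gives

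$$B_x(y,z)=B_0(y,z)+\int\big(\Gamma(t,x)y+2P_2[Jx,Jy]\big)\cdot z\,dt .$$

For smooth scalar $\varphi$, the term containing $\Gamma$ cancels in $B_x(\varphi y,z)-B_x(y,\varphi z)$. This difference is therefore affine in $x$. It is also bounded, so its linear part vanishes:

$$P_2[Jx,J(\varphi y)]=\varphi P_2[Jx,Jy].$$

Take $y$ constant near a given point, and $\varphi$ zero at that point with arbitrary derivatives. We see that $P_2[\,\cdot\,,(0,\xi)]=0$. By symmetry, $P_2=0$.

The matrix $\Gamma$ is a Jacobian in $x$, and it is symmetric because $B_x$ is. Thus $\Gamma=g_{xx}$, which proves (7). The integral in (7) is bounded by $2R\|y\|\|z\|$. By dominated convergence this remains true for bounded measurable $x$. Take $y=\varphi e_i$ and $z=\pm\varphi e_j$, and let $x(t)$ maximise $\pm\Gamma_{ij}(t,\cdot)$ over a finite set containing $0$. The maximum is non-negative, since $\Gamma(t,0)=0$. Enlarging the set and summing over $i,j$ and the signs gives the bound on $W$. ∎

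We call a non-negative Radon measure $\sigma$ on $\Omega$ a *trace measure* if $\int\varphi^2d\sigma\le\|\varphi\|^2$ for all scalar $\varphi\in\mathcal D$.

**Theorem 1.** The functional (1) satisfies (A) if and only if, for $x\in\mathcal D$,

$$f(x)=f(0)+f'(0)x+\tfrac12B_0(x,x)+\int F_0(t,x,\nabla x)\,dt+\int g(t,x)\,d\sigma, \tag{8}$$

where, for some constant $K$ and some trace measures $V\,dt$ and $\sigma$,

$$|B_0(y,y)|\le K\|y\|^2,\qquad|F_0''[(y,\eta)]|\le K\big(V(t)|y|^2+|\eta|^2\big),$$

$$|g_x(t,c)-g_x(t,c')|\le K|c-c'|.$$

Here $F_0$ and $g$ are measurable in $t$, are respectively $C^2$ and $C^1$ in the other variables, and vanish at the origin together with their gradients. The best constants satisfy $R/4\le K\le CR$.

*Proof.* If (8) holds, then $|f(x+y)-2f(x)+f(x-y)|\le4K\|y\|^2$, which gives (A).

Conversely, assume (A) with $R>0$. By Lemma 2, $V=C^{-1}(a_1^2/R^2+a_2/R)$ is the density of a trace measure. In particular, it is locally integrable. Lemma 1 applies for almost every $t$ and gives $F=F_0+N$, where $F_0$ satisfies the stated bound with $K=CR$. As a limit of functions continuous in $t$, $F_0$ is measurable. The integrand $N$ is polynomial in $p$, has the same Taylor polynomial as $F$, and satisfies (A) with constant $CR$. Its $C^2$ norm on any bounded set of $(x,p)$ is locally integrable in $t$.

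Let $N^\delta$ be the mollification of $N$ in $(t,x)$ at scale $\delta$. It is an average of translates of $N$, so it satisfies (A) with the same constant on $\{t\in\Omega:\operatorname{dist}(t,\partial\Omega)>\delta\}$. Let $T_\delta$ be its Taylor polynomial, and let $g_\delta,W_\delta$ be given by Lemma 3. Integrating (7) along the segment from $0$ to $x\in\mathcal D$ gives, for small $\delta$,

$$\int(N^\delta-T_\delta)(t,x,\nabla x)\,dt=\int g_\delta(t,x)\,dt. \tag{9}$$

As $\delta\to0$, we have $N^\delta\to N$ in $L^1_{\rm loc}(\Omega;C^2)$ on bounded sets of $(x,p)$. Thus the left side of (9) tends to $f(x)$ less the first four terms on the right of (8).

The measures $W_\delta\,dt$ are locally bounded. Along a subsequence they converge weakly to $K\sigma$, where $\sigma$ is a trace measure and $K=CR$. We may also assume that, for each $c\in\mathbb Q^d$, the measures $g_\delta(t,c)\,dt$ and $\partial_xg_\delta(t,c)\,dt$ converge. Their limits are dominated by multiples of $\sigma$, and so have densities $g(t,c)$ and $g_x(t,c)$. The inequalities

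$$|g_\delta(t,c)-g_\delta(t,c')-\partial_xg_\delta(t,c')\cdot(c-c')|\le\tfrac12W_\delta|c-c'|^2,$$

$$|\partial_xg_\delta(t,c)-\partial_xg_\delta(t,c')|\le W_\delta|c-c'|$$

pass to these densities, with $K$ in place of $W_\delta$. Hence, for $\sigma$-almost every $t$, the function $g(t,\cdot)$ extends to $\mathbb R^d$ with $K$-Lipschitz gradient $g_x$.

Finally, take a finite partition of unity on the support of $x$ such that, on the support of each member, $x$ is within $\varepsilon$ of a rational constant. Replacing $x$ by these constants changes $\int g_\delta(t,x)\,dt$ and $\int g(t,x)\,d\sigma$ by $O(\varepsilon)$, uniformly in $\delta$. So the right side of (9) tends to $\int g(t,x)\,d\sigma$. ∎

When $t$ is absent from the integrand, the weights and the condition on $B_0$ disappear.

**Theorem 2.** Let $F=F(x,p)$. Then (A) holds if and only if $F=F_1(x,p)+N_1(x,p)$, where $F_1\in C^2$ has bounded second derivatives and $N_1$ is a null Lagrangian. One can take $N_1$ polynomial in $p$ and $|F_1''|\le CR$, where $C$ depends only on $n$, $d$ and $\Omega$.

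*Proof.* Sufficiency follows from Friedrichs' inequality. For necessity we follow the preceding proof, allowing $C$ to depend on $\Omega$. Now $F_0,N,V,W_\delta$ do not depend on $t$. Testing their trace inequalities with one fixed $\varphi$ gives $V\le C$ and $W_\delta\le CR$.

The Euler expression of $N^\delta$ equals $N^\delta_x(x,0)$ at $\xi=0$. Hence $g_\delta$ is $N^\delta(x,0)$ less its Taylor polynomial. It converges in $C^2$ on bounded sets to a function $g$ with $|g''|\le CR$. Let $T$ be the Taylor polynomial of $F$. By (9), $N-T-g$ has zero integral on $\mathcal D$. So $F$ differs from $F_0+g+T$ by a null Lagrangian polynomial in $p$.

It remains to bound the quadratic part of $T$, which satisfies (A) with constant $R$. On the finite-dimensional space of quadratic forms in $(x,p)$, the best constant in (A) is a seminorm whose kernel consists of null Lagrangians. All norms on the quotient are equivalent. Subtracting an element of the kernel therefore makes the coefficients at most $CR$. ∎

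We turn to the exact constants. From now on, $m$ and $M$ denote the infimum and supremum of $B_x(y,y)/\|y\|^2$, whatever their signs. The map $x\mapsto x-\alpha h(x)$ is, up to a translation, the gradient of $\frac12\|x-\bar x\|^2-\alpha f$. Under (A) its Lipschitz constant is therefore exactly

$$\max\{|1-\alpha m|,\ |1-\alpha M|\}, \tag{10}$$

the factor in Theorem 6 of [1]. It is enough to find $m$, since $M$ is obtained by changing the sign of $F$.

For $d=1$ and a vector field $w(t,x)\in\mathbb R^n$, put

$$Lw=(\operatorname{div}_tw+w_x\cdot p)\,y^2+2y\,w\cdot\eta .$$

This is the Hessian form of the null Lagrangian $\operatorname{div}_tG+G_x\cdot p$, where $G_{xx}=w$. Along functions $x(t),y(t)$ it equals $\operatorname{div}(wy^2)$.

**Theorem 3.** Suppose that $F''$ is bounded, and is continuous in $t\in\bar\Omega$ uniformly with respect to $(x,p)$. Put $q(t,y,\eta)=\inf_{x,p}F''(t,x,p)[(y,\eta)]$. Then

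$$m=\inf_{y\in\mathcal D,\ \|y\|=1}\int q(t,y,\nabla y)\,dt. \tag{11}$$

If also $d=1$ and $\Omega$ has Lipschitz boundary, then for every $\mu<m$ there are a smooth field $w(t)$ on $\bar\Omega$ and $c>0$ such that everywhere

$$F''[(y,\eta)]+Lw\ge\mu|\eta|^2+c\,(y^2+|\eta|^2). \tag{12}$$

*Note.* Formula (11) rests on the fact that $x$ and $\nabla x$ can be prescribed almost independently outside a small set, an elementary form of the phenomenon in [11]. For quadratic $F$, (12) is the classical Riccati inequality. The duality between pointwise inequalities and measures used below is that of the occupation measure method [12].

*Proof.* Clearly $m$ is at least the right side of (11). For the converse it suffices to consider $y\in C^1_c(\Omega)$. Given $\varepsilon>0$, compactness provides finitely many pairs $(c_i,p_i)$ such that, at every $t$, one of them attains $q(t,y(t),\nabla y(t))$ to within $\varepsilon$. Cover $\Omega$, except for a set of measure $\varepsilon$, by finitely many small disjoint closed cubes. On the cube with centre $t_0$, put $x=c_i+p_i(t-t_0)$, using the pair appropriate to $t_0$. Extend $x$ to a Lipschitz function. Since $F''$ is bounded, the exceptional set contributes $O(\varepsilon)$ however steep the extension is. If the cubes are small enough, $B_x(y,y)\le\int q+O(\varepsilon)$. This proves (11).

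Now let $d=1$. The function $q$ is continuous, even and homogeneous of degree two in $(y,\eta)$. Put

$$q_1=q-\mu|\eta|^2-\varepsilon(y^2+|\eta|^2).$$

For small $\varepsilon>0$, (11) and Friedrichs' inequality give $\int q_1(t,y,\nabla y)\,dt\ge\varepsilon\|y\|^2$ on $H$. Substituting $y=\lambda^{-1}\chi(t)s(\lambda\eta\cdot t)$, as in Lemma 2, we get $q_1(t,0,\eta)\ge\varepsilon|\eta|^2$. By homogeneity, for some $C_1$,

$$\tfrac\varepsilon2|\eta|^2-C_1y^2\le q_1\le C_1(y^2+|\eta|^2).$$

Let $\hat q$ be the convex envelope of $q_1$ in $\eta$. For a continuous integrand with these bounds, the scalar relaxation theorem [13, Ch. 9] states that each $y\in H$ is a weak limit of functions $y_j\in H$ with $\int q_1(t,y_j,\nabla y_j)\to\int\hat q(t,y,\nabla y)$. Therefore

$$\int\hat q(t,y,\nabla y)\,dt\ge0,\qquad y\in H. \tag{13}$$

Suppose that (12) fails. Then no function $q-\mu|\eta|^2+Lw$, with $w\in C^\infty(\mathbb R^n;\mathbb R^n)$, is strictly positive on the compact set $\bar\Omega\times\{y^2+|\eta|^2=1\}$. The Hahn–Banach theorem gives a probability measure $\nu$ on this set with

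$$\int Lw\,d\nu=0\quad\text{for all }w,\qquad\int q_1\,d\nu\le-\varepsilon .$$

Let $\rho$ be the $t$-marginal of $y^2\nu$, and let $b(t)$ be the conditional mean of $\eta/y$ under $y^2\nu$. Then $\int|b|^2d\rho\le1$, and the first relation says that $\nabla\rho=2b\rho$ in distributions on $\mathbb R^n$.

A finite measure whose gradient is a finite measure has a density. Hence $\rho\in W^{1,1}(\mathbb R^n)$. Differentiating $\sqrt{\rho+\delta}-\sqrt\delta$ and letting $\delta\to0$, we find that $y_0=\sqrt\rho$ lies in $W^{1,2}(\mathbb R^n)$, with $\nabla y_0=by_0$. It vanishes outside $\bar\Omega$ and the boundary is Lipschitz, so $y_0\in H$. By homogeneity, Jensen's inequality and $q_1(t,0,\eta)\ge0$,

$$\int\hat q(t,y_0,\nabla y_0)\,dt=\int\hat q(t,1,b)\,d\rho\le\int_{y\ne0}q_1\,d\nu\le-\varepsilon .$$

This contradicts (13). ∎

**Corollary.** Let $d=1$ and $F=F(x,p)$, and let $\Omega$ have Lipschitz boundary. Then (A) and (D) hold together if and only if $F$ differs by a null Lagrangian from an integrand $F_2(t,x,p)$ whose Hessian in $(x,p)$ lies between two positive multiples of the identity.

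Necessity follows by applying Theorem 3, with $\mu=0$, to the integrand $F_1$ of Theorem 2. Sufficiency is immediate.

The proof of Theorem 1 lets us remove the extra hypotheses of Theorem 3 and attain the constants exactly.

**Theorem 4.** Let $d=1$, and let $\mu_-\le\mu_+$ be real numbers. The inequalities

$$\mu_-\|y\|^2\le B_x(y,y)\le\mu_+\|y\|^2 \tag{14}$$

hold for all $x,y$ if and only if there are $w_\pm\in L^2_{\rm loc}(\Omega\times\mathbb R;\mathbb R^n)$ such that, for all $p,y,\eta$,

$$F''[(y,\eta)]+Lw_-\ge\mu_-|\eta|^2,\qquad F''[(y,\eta)]+Lw_+\le\mu_+|\eta|^2 \tag{15}$$

in the sense of distributions in $(t,x)$.

*Proof.* Given (15), mollify it in $(t,x)$ and integrate along $x(t),y(t)$. The terms $Lw_\pm$ integrate to zero, and (14) follows in the limit.

Conversely, (14) implies (A). Fix a Lipschitz domain $\omega\Subset\Omega$ and a small $\delta$. By (9), $F^\delta$ differs from $F_0^\delta+T_\delta+g_\delta$ by a smooth null Lagrangian. The Hessian of this sum is dominated by a locally integrable function of $t$. Mollifying once more, we obtain $(F^\delta)^\delta=F_2+N_2$. Here $F_2$ satisfies the hypotheses of Theorem 3 on $\omega$, and $N_2$ is a smooth null Lagrangian.

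The Euler expression of $N_2$ vanishes identically. For $d=1$ this means that $N_2=b(t,x)\cdot p+c(t,x)$ with $c_x=\operatorname{div}_tb$. Its Hessian form is thus $L(b_x)$. Mollification preserves (14) on $\omega$, so Theorem 3 gives a smooth field $w(t,x)$ with

$$((F^\delta)^\delta)''[(y,\eta)]+Lw\ge(\mu_--\delta)|\eta|^2,\qquad t\in\omega .$$

Put $p=0$, $y=1$. On a compact set of $(t,x)$ we get $C_1(1+|\eta|^2)+\operatorname{div}_tw+2w\cdot\eta\ge0$, with $C_1$ independent of $\delta$ and $\omega$. Minimising in $\eta$ gives

$$|w|^2\le C_1\operatorname{div}_tw+C_1^2 .$$

Multiply by the square of a cut-off function of $t$ and integrate by parts. This bounds $w$ in $L^2_{\rm loc}$, independently of $\delta$ and $\omega$. Let $\omega$ exhaust $\Omega$, let $\delta\to0$, and take a weak limit $w_-$. The inequality is linear in $w$, so it passes to the limit. The field $w_+$ is obtained in the same way from $-F$. ∎

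We finish with four examples.

1. *Bounds in rank-one directions do not suffice.* Let $n=d=2$ and $F=\det p\,\log(1+|p|^2)$. Its second derivatives in unit rank-one directions are bounded. By Plancherel's theorem, the inequality in (A) holds at all affine $x$ with one constant. However, $F(sI)=s^2\log(1+2s^2)$ is not a polynomial plus $O(s^2)$. By Theorem 2, (A) fails.

2. *Variable conductivity.* Let $F=a(x)|p|^2$ with $a$ smooth. The coefficient of $|\nabla y|^2$ in $B_x(y,y)$ is $2a(x)$. By (7), condition (A) holds only if $a$ is constant.

3. *The singular measure in Theorem 1 is needed, even for smooth $F$.* Let $n=d=1$, $\Omega=(-1,1)$ and $F=p\,\chi(tp^2)\sin x$. Here $\chi$ is smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\tilde F=F-\mathbf 1_{t<0}\,p\sin x$. Then $\tilde F_{pp}$ and $\tilde F_{xp}$ are bounded, $\tilde F_{xx}=O(|t|^{-1/2})$, and on $\mathcal D$

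$$f(x)=1-\cos x(0)+\int\tilde F(t,x,x')\,dt .$$

On a bounded interval every finite positive measure is a multiple of a trace measure, so (A) holds. Let $x_j$ be the tent function of height $c$ over $[-1/j,1/j]$, and fix $y\in\mathcal D$ with $y(0)=\pi$. Compare the second differences of $f$, with increment $y$, at $x_j$ and at $0$. Their difference tends to $4(\cos c-1)$. If (8) held with $\sigma$ absolutely continuous, it would tend to zero for every $c$, by dominated convergence.

4. *An exact contraction factor.* Let $\Omega=(0,l)$ and $F=\frac12p^2+\varepsilon\cos(x+p)$, $\varepsilon>0$. Since $F_{xpp}\not\equiv0$, the tests of [1] do not apply. Here $q=\eta^2-\varepsilon(y+\eta)^2$. Formula (11) and Wirtinger's inequality give

$$m=1-\gamma,\qquad M=1+\gamma,\qquad\gamma=\varepsilon(1+l^2/\pi^2).$$

By (10), some step $\alpha$ makes (2) a contraction if and only if $\gamma<1$. The best step is then $\alpha=1$, and the contraction factor is exactly $\gamma$.

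## REFERENCES

1. Polyak, B.T., Gradient methods for the minimisation of functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3, No. 4, 643–653, 1963.
2. Appell, J. and Zabrejko, P.P., *Nonlinear Superposition Operators*. Cambridge University Press, 1990.
3. Maz'ya, V.G. and Verbitsky, I.E., The Schrödinger operator on the energy space: boundedness and compactness criteria. *Acta Math.*, 188, 263–302, 2002.
4. Maz'ya, V.G. and Verbitsky, I.E., Form boundedness of the general second-order differential operator. *Comm. Pure Appl. Math.*, 59, 1286–1329, 2006.
5. Jaye, B.J., Maz'ya, V.G. and Verbitsky, I.E., Existence and regularity of positive solutions of elliptic equations of Schrödinger type. *J. Anal. Math.*, 118, 577–621, 2012.
6. Dacorogna, B., Convexity of certain integrals of the calculus of variations. *Proc. Roy. Soc. Edinburgh A*, 107, 15–26, 1987.
7. Bögelein, V., Dacorogna, B., Duzaar, F., Marcellini, P. and Scheven, C., Integral convexity and parabolic systems. *SIAM J. Math. Anal.*, 52, 1489–1525, 2020.
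8. Bevan, J., Kružík, M. and Valdman, J., Sharp mean Hadamard inequalities and polyconvex integrands that give rise to convex functionals. arXiv:2604.09672, 2026.
9. Hyers, D.H., On the stability of the linear functional equation. *Proc. Nat. Acad. Sci. USA*, 27, 222–224, 1941.
10. Müller, S., Variational models for microstructure and phase transitions. *Lecture Notes in Math.*, 1713, 85–210, Springer, 1999.
11. Alberti, G., A Lusin type theorem for gradients. *J. Funct. Anal.*, 100, 110–118, 1991.
12. Fantuzzi, G. and Tobasco, I., Sharpness and non-sharpness of occupation measure bounds for integral variational problems. arXiv:2207.13570, 2022.
13. Dacorogna, B., *Direct Methods in the Calculus of Variations*, 2nd ed. Springer, 2008.
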